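# A sharp threshold for the complexity of the three-term Polak-Ribière-Polyak conjugate gradient method for vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the three-term Polak-Ribière-Polyak (PRP) method of Lin and Du can be on strongly convex vector problems when its generalized Wolfe steps are chosen in the best possible way. The answer changes at the value $\sigma=1/2$ of the curvature parameter. Let $\kappa$ be the condition number. For $\sigma>1/2$, the worst-case number of iterations needed for relative accuracy $\epsilon\le1/\kappa$ is $\Theta(\kappa\log(1/\epsilon))$. For $\sigma<1/2$, it is $\Theta(\kappa^2\log(1/\epsilon))$. The latter lower bound holds for every admissible sequence of steps on a problem with four quadratic objectives in five variables. Thus an accurate line search can make the method slower than steepest descent by a factor of order $\kappa$. With exact line search, the same lower bound holds for two objectives, and it also applies to the vector PRP and Hestenes-Stiefel methods of Lucambio Pérez and Prudente.

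## 1 Introduction

The PRP conjugate gradient (CG) method [12, 13] minimizes a smooth function $F:\mathbf R^n\to\mathbf R$ by the iteration $x^{k+1}=x^k+\alpha_kd^k$, where $d^0=-\nabla F(x^0)$ and
$$d^k=-\nabla F(x^k)+\beta_kd^{k-1},\qquad \beta_k=\frac{\langle\nabla F(x^k),\nabla F(x^k)-\nabla F(x^{k-1})\rangle}{\|\nabla F(x^{k-1})\|^2}.$$
With exact line search, it minimizes a strongly convex quadratic in at most $n$ steps. For a smooth strongly convex function with condition number $\kappa$, Das Gupta et al. [5] proved the contraction factor $1-\Omega(\kappa^{-2})$ and computed the worst case over at most four iterations. For nonconvex functions the method can fail [15]. Gilbert and Nocedal [7] obtained convergence by truncating $\beta_k$ at zero and requiring sufficient descent. Sufficient descent can be built into the direction by adding a third term [4, 17].

Vector optimization minimizes a map $\Phi:\mathbf R^n\to\mathbf R^m$ in the order induced by a cone. On strongly convex problems, the steepest descent method [8] has contraction factor $1-\Omega(\kappa^{-1})$, whatever the number of objectives [6, 16]. CG methods were brought to this setting by Lucambio Pérez and Prudente [10]. Later work includes directions with guaranteed descent [2], a linearly convergent memory gradient method [3], and an analysis of the descent and convergence of the Fletcher-Reeves and Dai-Yuan methods [11]. We know of no earlier work that determines the dependence on $\kappa$ for an unrestarted method using the vector PRP parameter of [10].

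Recently, Lin and Du [9] combined that parameter with a third term containing the *absolute value* of the slope left by the previous line search. Their direction is a sufficient descent direction for any step, so the step may be taken anywhere in a generalized Wolfe interval. Their convergence theorem gives no rate and treats all curvature parameters $\sigma\in(0,1)$ alike. Their experiments use $\sigma=0.1$. This suggests a question: *how fast can the method be made by using this freedom in the steps?*

Our main results are the following.

- For $\sigma<1/2$, there is a quadratic problem on which every choice of steps needs order $\kappa^2\log(1/\epsilon)$ iterations (Theorem 4.4). A matching upper bound holds for all Wolfe steps and all ordering cones (Theorem 3.1).
- For $\sigma>1/2$, deliberately short steps reduce this to order $\kappa\log(1/\epsilon)$, and no choice of steps improves that order (Theorems 3.2 and 4.8). The gain is due to the absolute value: it disappears if the positive part is used instead (Remark 4.5).
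- With exact line search, two objectives suffice for the $\kappa^2$ lower bound (Theorem 4.6). This also covers the PRP and Hestenes-Stiefel methods of [10].

Sect. 2 recalls the algorithm and some basic estimates. Sect. 3 proves the upper bounds and Sect. 4 the lower bounds. Sect. 5 combines them, and the last section lists what remains open.

## 2 Preliminaries

Let $E\subset\mathbf R^m$ be a closed, convex and pointed cone with nonempty interior. Let $V$ be a compact set of nonzero vectors that generates its dual cone. For a continuously differentiable $\Phi$ and $v\in V$, put $\Phi_v:=\langle v,\Phi\rangle$, and define
$$\lambda(x,d):=\max_{v\in V}\langle\nabla\Phi_v(x),d\rangle,\qquad \vartheta(x):=\arg\min_d\Big\{\lambda(x,d)+\frac{\|d\|^2}2\Big\}.$$
In multiobjective optimization, $E=\mathbf R^m_+$ and $V$ is the canonical basis.

**Lemma 2.1** ([8]; see also [11, Sect. 2]). *The function $\lambda(x,\cdot)$ is sublinear. The vector $-\vartheta(x)$ is the element of least norm in $\mathrm{co}\{\nabla\Phi_v(x):v\in V\}$, and it vanishes iff $x$ is Pareto critical. Moreover,*
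$$\lambda(x,\vartheta(x))=-\|\vartheta(x)\|^2,\qquad \lambda(x,d)\ge-\langle\vartheta(x),d\rangle.$$

Fix $0<\rho<\sigma<1$, $\mu\in[0,\infty]$ and $\xi\in E$ with $0<\langle\xi,v\rangle\le1$ on $V$. Put $\xi_0:=\min_{v\in V}\langle\xi,v\rangle$.

**Definition 2.2** ([9]). Let $\lambda(x,d)<0$. A step $\alpha>0$ satisfies the *generalized Wolfe conditions* if
$$\Phi_v(x+\alpha d)\le\Phi_v(x)+\rho\alpha\lambda(x,d)\langle\xi,v\rangle\qquad\forall v\in V,\tag{2.1}$$
$$\sigma\lambda(x,d)\le\lambda(x+\alpha d,d)\le-\mu\lambda(x,d).\tag{2.2}$$
It is *exact* if $\lambda(x+\alpha d,d)=0$.

The choices $\mu=\sigma$ and $\mu=\infty$ give the strong and the standard Wolfe conditions. We write $\vartheta^k:=\vartheta(x^k)$.

---

**Algorithm TT-PRP** [9]

**Step 1.** Given a noncritical point $x^0$, set $d^0:=\vartheta^0$ and $k:=1$.

**Step 2.** Set $x^k:=x^{k-1}+\alpha_{k-1}d^{k-1}$, where $\alpha_{k-1}$ satisfies (2.1) and (2.2). If $\vartheta^k=0$, stop.

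**Step 3.** Set
$$\beta_k:=\max\Big\{0,\frac{\lambda(x^{k-1},\vartheta^k)-\lambda(x^k,\vartheta^k)}{\|\vartheta^{k-1}\|^2}\Big\},\tag{2.3}$$
$$d^k:=\vartheta^k+\beta_kd^{k-1}+\beta_k\frac{|\lambda(x^k,d^{k-1})|}{\|\vartheta^k\|^2}\vartheta^k.\tag{2.4}$$

**Step 4.** Increase $k$ by one and return to Step 2.

---

A *run* is any sequence that the algorithm can generate. The *exact run* uses exact steps in Step 2. As observed in [9], sublinearity gives
$$-\lambda(x^k,d^k)\ge\|\vartheta^k\|^2+\beta_k\big(|\lambda(x^k,d^{k-1})|-\lambda(x^k,d^{k-1})\big)\ge\|\vartheta^k\|^2.\tag{2.5}$$

We work under the following hypothesis.

**(H)** Every $\Phi_v$, $v\in V$, is $\ell$-strongly convex and has an $L$-Lipschitz gradient.

Put $\kappa:=L/\ell$. Under (H), $\lambda(\cdot,d)$ is $L\|d\|$-Lipschitz. We use the merit function of Tanabe, Fukuda and Yamashita [16],
$$U(x):=\sup_{x'}\min_{v\in V}\{\Phi_v(x)-\Phi_v(x')\}.$$

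**Lemma 2.3** (cf. [16]). *Under (H), for all $x$ and $x'$,*
$$\frac{\|\vartheta(x)\|^2}{2L}\le U(x)\le\frac{\|\vartheta(x)\|^2}{2\ell},\qquad U(x)-U(x')\ge\min_{v\in V}\{\Phi_v(x)-\Phi_v(x')\}.$$

*Proof.* The number $\min_v\{\Phi_v(x)-\Phi_v(x+d)\}$ lies between $-\lambda(x,d)-L\|d\|^2/2$ and $-\lambda(x,d)-\ell\|d\|^2/2$. Maximizing over $d$ gives the first claim. The second holds because the minimum of a sum is at least the sum of the minima. ∎

Along a run, let
$$U_k:=U(x^k),\qquad \varrho^k:=\frac{d^k}{\|d^k\|},\qquad z_k:=-\lambda(x^k,\varrho^k),\qquad s_k:=\|x^{k+1}-x^k\|.$$
By (2.5) and Lemma 2.1, $0<z_k\le\|\vartheta^k\|$.

**Lemma 2.4.** *Under (H), every run satisfies*
$$\max\{z_k,|\lambda(x^{k+1},\varrho^k)|\}\le\frac{Ls_k}{1-\sigma},\qquad U_k-U_{k+1}\ge\rho\xi_0s_kz_k\ge\frac{\rho\xi_0\ell}2s_k^2.$$

*Proof.* By (2.2) and Lipschitz continuity, $-\sigma z_k\le\lambda(x^{k+1},\varrho^k)\le-z_k+Ls_k$. This gives the first claim. The bound $U_k-U_{k+1}\ge\rho\xi_0s_kz_k$ follows from (2.1) and Lemma 2.3. Finally, if $v$ attains $\lambda(x^k,\varrho^k)$, then $0\ge\Phi_v(x^{k+1})-\Phi_v(x^k)\ge-s_kz_k+\ell s_k^2/2$. ∎

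The same proof applies to steepest descent with Wolfe steps, where $z_k=\|\vartheta^k\|$. It gives the benchmark
$$U_{k+1}\le\Big(1-\frac{2\rho\xi_0(1-\sigma)}\kappa\Big)U_k.\tag{2.6}$$

## 3 Linear convergence

We first allow arbitrary Wolfe steps. The proof quantifies the observation of [7] that a short step forces a small PRP parameter.

**Theorem 3.1.** *Assume (H), and let $B:=\kappa^2/(\rho\xi_0(1-\sigma)^2)$. For every $\mu\in[0,\infty]$, every run satisfies*
$$U_k\le2\cdot2^{-k/(6B)}U_0.$$

*Proof.* We may assume $\vartheta^k\ne0$. Put
$$t_j:=\frac{\|d^j\|}{\|\vartheta^j\|^2},\qquad q_j:=\frac{Ls_{j-1}}{(1-\sigma)\|\vartheta^j\|}.$$
By (2.5), $t_jz_j\ge1$. By (2.3), $\beta_j\le Ls_{j-1}\|\vartheta^j\|/\|\vartheta^{j-1}\|^2$. Together with Lemma 2.4, these give, for $1\le j\le k$,
$$\frac1{\|\vartheta^j\|}\le q_jt_{j-1},\qquad \frac{\beta_j\|d^{j-1}\|}{\|\vartheta^j\|^2}\le q_jt_{j-1},\qquad \frac{|\lambda(x^j,\varrho^{j-1})|}{\|\vartheta^j\|}\le q_j.$$
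Hence (2.4) yields
$$t_j\le(2q_j+q_j^2)t_{j-1}\le\tfrac12(1+6q_j^2)t_{j-1}.$$

Lemmas 2.3 and 2.4 give $q_j^2\le B(U_{j-1}/U_j-1)$. By Bernoulli's inequality, $1+6q_j^2\le(U_{j-1}/U_j)^{6B}$. Multiplying over $j$, we obtain
$$t_k/t_0\le2^{-k}(U_0/U_k)^{6B}.$$
On the other hand, $t_k\ge1/z_k\ge1/\|\vartheta^k\|$, so $t_k/t_0\ge\|\vartheta^0\|/\|\vartheta^k\|\ge\kappa^{-1/2}$ by Lemma 2.3 and $U_k\le U_0$. Since $\kappa^{1/(12B)}\le2$, the result follows. ∎

When a step stops short of the exact step, the absolute value in (2.5) doubles the remaining slope. This is useful if more than half of the slope remains.

**Theorem 3.2.** *Assume (H), and let $1/2<\tau\le\sigma$. At every iteration there is a generalized Wolfe step with*
$$\lambda(x^{k+1},d^k)\le\tau\lambda(x^k,d^k).\tag{3.1}$$
*Every run with such steps satisfies*
$$U_{k+1}\le\Big(1-\frac{(1-\sigma)(2\tau-1)^2}{2\tau\kappa}\Big)U_k.$$
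*This remains true if (2.3) is replaced by arbitrary numbers $\beta_k\ge0$.*

*Proof.* By strong convexity, the continuous function $\alpha\mapsto\lambda(x^k+\alpha d^k,d^k)$ tends to $+\infty$. It therefore takes the value $\sigma\lambda(x^k,d^k)$, and that step satisfies (2.2) and (3.1). It also satisfies (2.1), because convexity gives
$$\Phi_v(x^k)-\Phi_v(x^{k+1})\ge-\alpha_k\lambda(x^{k+1},d^k).\tag{3.2}$$

For $k\ge1$, put $a:=-\lambda(x^k,d^k)$ and $b:=\beta_k|\lambda(x^k,d^{k-1})|$. By (2.5) and (3.1),
$$a\ge\|\vartheta^k\|^2+2b,\qquad b\ge\tau z_{k-1}\beta_k\|d^{k-1}\|.$$
Dividing $\|d^k\|\le(\|\vartheta^k\|^2+b)/\|\vartheta^k\|+\beta_k\|d^{k-1}\|$ by $a$, we get
$$\frac1{z_k}\le\frac1{\|\vartheta^k\|}+\frac1{2\tau z_{k-1}}.$$
Since $z_0=\|\vartheta^0\|$, summing a geometric series gives
$$z_k\ge\frac{2\tau-1}{2\tau}\min_{j\le k}\|\vartheta^j\|\ge\frac{2\tau-1}{2\tau}\sqrt{2\ell U_k}.$$
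Finally, (3.1), (3.2) and Lemmas 2.3 and 2.4 give $U_k-U_{k+1}\ge\tau s_kz_k\ge\tau(1-\sigma)z_k^2/L$. ∎

## 4 Lower complexity bounds

All problems in this section are multiobjective, with objectives $\Phi_0,\dots,\Phi_{m-1}$. If every objective has slope $-\|\vartheta^k\|^2$ along $\vartheta^k$ at $x^k$, the numerator in (2.3) equals
$$\max_j\langle\nabla\Phi_j(x^{k-1})-\nabla\Phi_j(x^k),\vartheta^k\rangle.\tag{4.1}$$
This maximum ignores the weights with which the gradients enter $\vartheta^k$. We construct objectives that have negligible weight and never restrict the step, but that determine $\beta_k$.

Let $f$ be $1$-strongly convex with an $M$-Lipschitz gradient. Let $h_1,\dots,h_{m-1}$ be convex with $K$-Lipschitz gradients, and put $h_0:=0$. Set $\gamma:=2M/(1-\sigma)$. For $\eta\in(0,1]$ and $x=(u,y)$ with $y\in\mathbf R^{m-1}$, define
$$\Phi_j^\eta(u,y):=f(u)+h_j(u)+\frac\gamma2\|y\|^2+\frac{y_j}{\eta^2},\qquad j=0,\dots,m-1,\tag{4.2}$$
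where $y_0:=0$. For every $\eta$, (H) holds with $\ell=1$ and $L=\max\{M+K,\gamma\}$. We start at $x^0=(u^0,\eta\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$ and $\nabla f(u^0)\ne0$.

The limit $\eta\to0$ is described by the following *reduced scheme*. Write $g^k:=\nabla f(u^k)$ and $p^0:=-g^0$. Take $u^{k+1}=u^k+\bar\alpha_kp^k$ with any $\bar\alpha_k>0$ such that
$$f(u^{k+1})\le f(u^k),\qquad \langle g^{k+1},p^k\rangle\ge\sigma\langle g^k,p^k\rangle.\tag{4.3}$$
For $k\ge1$, set
$$b_k:=\frac{\max_j\langle g^k,\nabla(f+h_j)(u^k)-\nabla(f+h_j)(u^{k-1})\rangle}{\|g^{k-1}\|^2}.$$
If $b_k\le0$, we say that the reduced run *breaks down*. Otherwise $g^k\ne0$, and we set
$$p^k:=-g^k+b_kp^{k-1}-b_k\frac{|\langle g^k,p^{k-1}\rangle|}{\|g^k\|^2}g^k.$$
Then $\langle g^k,p^k\rangle\le-\|g^k\|^2$. The reduced run is *exact* if $\langle g^{k+1},p^k\rangle=0$ for all $k$.

**Lemma 4.1.** *Let $N\ge1$ and $\varepsilon_0,\dots,\varepsilon_N\ge0$. Suppose that no reduced run from $u^0$ breaks down, and that all of them satisfy $\|g^k\|>\varepsilon_k\|g^0\|$ for $k\le N$. Then, for all sufficiently small $\eta$, every run of TT-PRP on (4.2) satisfies*
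$$\|\vartheta^k\|>\varepsilon_k\|\vartheta^0\|,\qquad k\le N.$$
*The same implication holds between the exact reduced run and the exact run, with $\gamma=2M$.*

*Proof.* We use only that $\Phi_0$ does not increase and that the left inequality in (2.2) holds. Exact steps have both properties with $\sigma=0$. As $\Phi_0$ does not depend on $\eta$, all iterates lie in a bounded set independent of $\eta$.

Suppose that the conclusion fails for a sequence of runs with $\eta\to0$. We show by induction on $k\le N$, passing to subsequences, that there is a reduced run with
$$x^k=\big(u^k+o(1),\ \eta\bar y_k\mathbf 1+o(\eta)\big),\qquad d^k=\big(p^k+o(1),\ -\eta\pi_k\mathbf 1+o(\eta)\big),\qquad \vartheta^k\to(-g^k,0).\tag{4.4}$$
Here $\pi_k>0$, $\bar y_0=1$, and $\bar y_k<0$ for $k\ge1$. The last limit in (4.4) gives the required contradiction.

For $j\ge1$, let
$$n_j(x):=\nabla\Phi_j(x)-\nabla\Phi_0(x)=(\nabla h_j(u),\eta^{-2}e_j).$$
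At $x^0$ we have $\langle n_j,\nabla\Phi_0\rangle=\gamma/\eta+O(1)>0$. So $\nabla\Phi_0(x^0)$ is the element of least norm in Lemma 2.1, and (4.4) holds for $k=0$ with $\pi_0=\gamma$.

Assume (4.4) for $k$. Since $g^k\ne0$, the run does not stop at $x^k$ when $\eta$ is small. At both $x^k$ and $x^{k+1}$,
$$\langle n_j,d^k\rangle=-(\pi_k+o(1))/\eta<0.$$
Thus $\Phi_0$ attains both $\lambda(x^k,d^k)$ and $\lambda(x^{k+1},d^k)$. The steps $\alpha_k$ are bounded because $p^k\neq0$, so we may assume $\alpha_k\to\bar\alpha_k$. The limit satisfies (4.3), which forces $\bar\alpha_k>0$, and it is exact if the steps are exact.

The formula for $x^{k+1}$ in (4.4) now holds with $\bar y_{k+1}=\bar y_k-\bar\alpha_k\pi_k$. This number is negative. For $k\ge1$ this is clear, and for $k=0$ it holds because (4.3) gives $\bar\alpha_0\ge(1-\sigma)/M=2/\gamma$.

At $x^{k+1}$ we have
$$\langle n_i,n_j\rangle=\eta^{-4}(\delta_{ij}+o(1)),\qquad \langle n_j,\nabla\Phi_0\rangle=\eta^{-1}(\gamma\bar y_{k+1}+o(1)).$$
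Hence $\nabla\Phi_0+\sum_jw_jn_j$ is orthogonal to every $n_j$ for weights
$$w_j=\eta^3\big(\gamma|\bar y_{k+1}|+o(1)\big).$$
These weights are positive and their sum is less than one. The vector therefore lies in the convex hull of the gradients and equals $-\vartheta^{k+1}$. It follows that $\vartheta^{k+1}=(-g^{k+1}+o(1),o(\eta))$ and that (4.1) applies at $k+1$.

The terms $\eta^{-2}e_j$ cancel in (4.1), so $\beta_{k+1}\to b_{k+1}>0$. Formula (2.4) now gives (4.4) for $k+1$, with $\pi_{k+1}=b_{k+1}\pi_k$. ∎

We first apply the lemma with $u\in\mathbf R^2$ and
$$f(u)=\tfrac12\langle u,Au\rangle,\qquad A=\mathrm{diag}(1,M),\qquad h_j(u)=\tfrac K2\langle a_j,u\rangle^2,\tag{4.5}$$
where $a_j=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$ for $j=1,2,3$. If $w,w'$ are unit vectors with polar angles $\psi,\psi'$, then
$$2\langle a_j,w\rangle\langle a_j,w'\rangle=\langle w,w'\rangle+\cos(\psi+\psi'-2j\pi/3).$$
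One of these three cosines is at least $1/2$. Therefore
$$\max_j\langle a_j,w\rangle\langle a_j,w'\rangle\ge\tfrac12\langle w,w'\rangle+\tfrac14.\tag{4.6}$$

For a reduced run on (4.5), we reuse the letters $\varrho^k:=p^k/\|p^k\|$, $z_k:=-\langle g^k,\varrho^k\rangle$ and $s_k:=\|u^{k+1}-u^k\|$. We also put
$$z_k':=\langle g^{k+1},\varrho^k\rangle,\qquad c_k:=\langle\varrho^k,A\varrho^k\rangle\in[1,M],\qquad R_k:=\sqrt{2f(u^k)}.$$
Then $z_k'=s_kc_k-z_k$ and $R_k^2-R_{k+1}^2=2s_kz_k-s_k^2c_k$. So (4.3) gives
$$(1-\sigma)z_k\le s_kc_k\le2z_k,\qquad -\sigma z_k\le z_k'\le z_k,\qquad R_{k+1}^2\ge R_k^2-z_k^2.\tag{4.7}$$
Also $R_k\le\|g^k\|\le\sqrt MR_k$ and $z_k\|p^k\|\ge\|g^k\|^2$.

The mechanism is simplest for exact steps.

**Example 4.2.** Take $M=2$, $K\ge14$ and $u^0$ off the coordinate axes. Then $\kappa=K+2$, and the exact reduced run has $u^1\neq0$. In this run,
$$g^{k+1}\perp\varrho^k,\qquad z_k\|p^k\|=\|g^k\|^2,\qquad s_k\ge z_k/2.$$
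Since $\|A-\frac32I\|=\frac12$, we have $|\langle g^{k+1},A\varrho^k\rangle|\le\|g^{k+1}\|/2$. By (4.6),
$$\|p^{k+1}\|\ge b_{k+1}\|p^k\|\ge\frac{K-2}8\|g^{k+1}\|.$$
Thus $z_{k+1}\le8\|g^{k+1}\|/(K-2)$. By (4.7) and induction, the run never breaks down and
$$f(u^{k+1})\ge\Big(1-\frac{128}{(\kappa-4)^2}\Big)f(u^k),\qquad k\ge1.$$
The scalar CG method would minimize $f$ in two steps. Here the other objectives keep the direction almost tangent to the level curves of $f$. The resulting stall resembles the one Powell [14] found for the scalar Fletcher-Reeves method.

For inexact steps, let $\sigma<1/2$ and $\omega:=1-2\sigma$. Note that $\sigma\le1-\omega$.

**Lemma 4.3.** *Let $K\ge16M$ and $\nu:=32M^{3/2}/(\omega K)$. If a reduced run on (4.5) has $\|g^{k+1}\|\ge4z_k$, then $b_{k+1}>0$ and*
$$z_{k+1}\le(1-\omega)z_k+\nu R_{k+1}.$$

*Proof.* Write $g:=g^{k+1}$. By (4.7), $|z_k'|\le\|g\|/4$ and $s_k\ge\omega z_k/M$. So (4.6) gives
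$$b_{k+1}\|p^k\|\ge\Big(\frac K8-M\Big)\|g\|\frac{s_k\|p^k\|}{\|g^k\|^2}\ge\frac{\omega K}{16M}\|g\|>0.$$
Put $\delta:=\|g\|/(b_{k+1}\|p^k\|)$. Then $2\delta\|g\|\le\nu R_{k+1}$. The direction $p^{k+1}$ is a positive multiple of
$$w:=\varrho^k-\Big(\delta+\frac{|z_k'|}{\|g\|}\Big)\frac g{\|g\|},\qquad\text{and}\qquad -\langle g,w\rangle=\delta\|g\|+|z_k'|-z_k'.$$
If $z_k'\le0$, then $\|w\|\ge1$, so $z_{k+1}\le\delta\|g\|+2\sigma z_k$. If $z_k'>0$, the component of $w$ orthogonal to $g$ has norm at least $\sqrt{15}/4$, so $z_{k+1}\le2\delta\|g\|$. ∎

We can now prove the main lower bound.

**Theorem 4.4.** *Let $\sigma<1/2$. There are constants $C$ and $\kappa_0$, depending only on $\sigma$, with the following property. For each $\kappa\ge\kappa_0$, there are four quadratic objectives on $\mathbf R^5$, with Hessian eigenvalues in $[1,\kappa]$, such that for every $N$ there is a starting point from which every run of TT-PRP satisfies*
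$$\|\vartheta(x^k)\|>\tfrac12e^{-Ck/\kappa^2}\|\vartheta(x^0)\|,\qquad k\le N.$$

*Proof.* Choose an integer $k_0\ge1$ with $(1-\omega/2)^{k_0}\le\omega/10$, and put
$$\psi_0:=\frac\omega{16},\qquad S:=\Big(\frac\omega8\Big)^{k_0}\sin\psi_0,\qquad M:=\frac{32k_0}{\omega S^2},\qquad K:=\kappa-M.$$
Take $\kappa_0$ so large that $\kappa\ge\gamma$, $K\ge16M$ and
$$\nu\le\frac\omega2\Big(1-\frac\omega2\Big)^{k_0}\le\frac{\omega^2}{20}.\tag{4.8}$$
Let $u^0:=(\cos\psi_0,M^{-1}\sin\psi_0)$. Then $z_0=\|g^0\|=1$ and $R_k\le1$ for all $k$. Consider any reduced run from $u^0$.

*The first $k_0$ iterations.* We claim that for $k\le k_0$ the run has not broken down, that $\varrho^k=-(\cos\psi_k,\sin\psi_k)$ with $0<\psi_k\le\psi_0$, and that
$$\sin\psi_k\ge\Big(\frac\omega8\Big)^k\sin\psi_0,\qquad z_k\le\Big(1-\frac\omega2\Big)^k,\qquad \cos\psi_0-\frac{k\omega}{16k_0}\le u_1^k\le1.\tag{4.9}$$
This holds for $k=0$. Assume it for some $k<k_0$. Then $c_k\ge MS^2$, so $s_k\le\omega/(16k_0)$ by (4.7). This proves the bounds on $u_1^{k+1}$.

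Write $g^{k+1}=(X,-Y)$. Then $X=u_1^{k+1}\in[1-\omega/8,1]$, and $X\cos\psi\ge1-\omega/4$ for $0\le\psi\le\psi_0$. Since $Y\sin\psi_k=z_k'+X\cos\psi_k$ and $-(1-\omega)\le z_k'\le1$, we get
$$\frac{3\omega}4\le Y\sin\psi_k\le2.\tag{4.10}$$
In particular, $Y\ge12\ge4z_k$. Lemma 4.3 and (4.8) show that $b_{k+1}>0$ and $z_{k+1}\le(1-\omega/2)^{k+1}$.

The vector $\varrho^{k+1}$ is a positive combination of $\varrho^k$ and $-g^{k+1}$. So it has the stated form with $-\chi<\psi_{k+1}<\psi_k$, where $\chi:=\arctan(Y/X)$. Moreover,
$$z_{k+1}=X\cos\psi_{k+1}-Y\sin\psi_{k+1}=\|g^{k+1}\|\cos(\psi_{k+1}+\chi).$$
If $\psi_{k+1}\le0$, this gives $z_{k+1}\ge X>1-\omega/2$, a contradiction. Hence $\psi_{k+1}>0$, and
$$Y\sin\psi_{k+1}\ge(1-\omega/4)-(1-\omega/2)=\omega/4.$$
By (4.10), $\sin\psi_{k+1}\ge(\omega/8)\sin\psi_k$. The claim is proved.

*The later iterations.* Put $\theta_k:=z_k/R_k$. By (4.9), $R_k\ge7/8$ for $k\le k_0$, and $\theta_{k_0}\le\omega/5$. Whenever $\theta_k\le\omega/5$, (4.7) gives
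$$R_{k+1}\ge R_k\sqrt{1-\theta_k^2}\ge R_ke^{-\theta_k^2}\ge R_k(1-\theta_k^2)\ge4z_k.$$
Lemma 4.3 then shows that $b_{k+1}>0$ and
$$\theta_{k+1}\le\frac{1-\omega}{1-\theta_k^2}\theta_k+\nu\le\Big(1-\frac\omega2\Big)\theta_k+\nu\le\frac\omega5.$$
So the run never breaks down, and for $k\ge k_0$,
$$\theta_k\le\frac\omega5\Big(1-\frac\omega2\Big)^{k-k_0}+\frac{2\nu}\omega,\qquad \sum_{j=k_0}^{k-1}\theta_j^2\le\frac4{25}+\frac{8\nu^2k}{\omega^2}.$$
Since $K\ge\kappa/2$, we have $8\nu^2/\omega^2\le C/\kappa^2$ with $C:=2^{15}M^3/\omega^4$. For all $k\ge0$, it follows that
$$\|g^k\|\ge R_k\ge\tfrac78e^{-4/25}e^{-Ck/\kappa^2}>\tfrac12e^{-Ck/\kappa^2}.$$

Lemma 4.1 gives the asserted inequality for $\Phi^\eta$ when $\eta$ is small. Finally, $\Phi^1(x)=\eta^4\Phi^\eta(x/\eta^2)$, so the map $x\mapsto\eta^2x$ takes the runs on $\Phi^\eta$ onto the runs on $\Phi^1$. We may therefore use the single problem $\Phi^1$ with starting point $(\eta^2u^0,\eta^3\mathbf 1)$. ∎

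**Remark 4.5.** Replace $|\lambda(x^k,d^{k-1})|$ in (2.4) by $\max\{\lambda(x^k,d^{k-1}),0\}$, and change the reduced scheme in the same way. Sufficient descent and Lemma 4.1 are unaffected. In the proof of Lemma 4.3, $2\sigma z_k$ becomes $\sigma z_k$. Elsewhere we used only $\sigma\le1-\omega$. Taking $\omega=1-\sigma$, we see that Theorem 4.4 holds for this variant for *every* $\sigma\in(0,1)$.

With exact steps, two objectives are enough if they need not be quadratic. Following Powell's approach to counterexamples [15], we prescribe the iterates first and then fit the functions to them.

**Theorem 4.6.** *There are absolute constants $C$ and $\kappa_0$ with the following property. For all $\kappa\ge\kappa_0$ and $N$, there are a biobjective problem on $\mathbf R^5$ satisfying (H) with $L/\ell=\kappa$ and a starting point whose exact run satisfies*
$$\|\vartheta(x^k)\|>\tfrac1{25}e^{-Ck/\kappa^2}\|\vartheta(x^0)\|,\qquad k\le N.$$

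*Proof.* Identify $\mathbf R^4$ with $\mathbf C^2$, with the real inner product. All limits below are taken as $\phi\to0^+$, and $\phi$ is assumed small.

*A spiral.* Put $\zeta_j:=re^{ij\phi}$ for $j=1,2$. By the intermediate value theorem, we can choose $r\in(\cos2\phi,\cos\phi)$ with
$$\sum_{j=1}^2|1-\zeta_j|^2(r-\cos j\phi)=0.$$
Then $\zeta_j-1=ij\phi+O(\phi^2)$. Put $\alpha:=|1-\zeta_1|^2$ and $A:=\mathrm{diag}(1,a)$, where $a:=|1-\zeta_2|^2/\alpha\to4$. Define
$$q^k:=(\zeta_1^k,\zeta_2^k),\qquad P^k:=(q^{k+1}-q^k)/\alpha.$$
The identity $(\zeta_j-1)(\zeta_j-r^2)=-\zeta_j|1-\zeta_j|^2$ and the choice of $r$ give, for $k\ge1$,
$$P^k=-Aq^k+r^2P^{k-1},\qquad \langle Aq^k,P^{k-1}\rangle=0.\tag{4.11}$$

*The function $f$.* Put
$$w:=P^0/\|P^0\|,\qquad u^0:=q^1-4w,\qquad c:=-100w-Au^0.$$
Then $w\to(i,2i)/\sqrt5$, $\|u^0\|^2\to18$, $\|Au^0\|\to15$ and $\langle c,u^0\rangle\to340.6$. So $\|c\|\le116$, $\langle c,u^0\rangle\ge300$, and $\langle c,q^k\rangle<200$ for all $k$. Define
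$$f(u):=\frac12\langle u,Au\rangle+\frac{\max\{0,\langle c,u\rangle-200\}^2}{2(\langle c,u^0\rangle-200)}.$$
This function is $1$-strongly convex, and we may take $M=140$. It satisfies $\nabla f(u^0)=-100w$ and $\nabla f(q^k)=Aq^k$.

By (4.11), the first exact step leads from $u^0$ to $u^1=q^1$. The exact reduced run will have $u^k=q^k$ and $p^k=P^k$ for all $k\ge1$, provided that
$$b_1=r^2\|P^0\|/100,\qquad b_k=r^2\quad(k\ge2).\tag{4.12}$$

*The function $h_1$.* Let
$$H(u):=\frac{\mathrm{Im}(u_1^2\bar u_2)}{\|u\|},\qquad G(u):=\langle Aq^1,u-u^0\rangle\max\{0,1-\|u-u^0\|^2\}^2,$$
with $H(0):=0$. The function $H$ is positively homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. The gradient of $G$ is Lipschitz uniformly in $\phi$. It equals $Aq^1$ at $u^0$ and vanishes at every $q^k$. We take
$$h_1:=tH-t'G+\frac K4\|u\|^2,$$
with $t,t',K$ chosen below. The last term contributes nothing to $b_k$, because $g^k\perp u^k-u^{k-1}$.

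For $T:=\mathrm{diag}(\zeta_1,\zeta_2)$ we have $H(Tu)=r^2H(u)$, and hence $\nabla H(Tu)=T\nabla H(u)$. Since $\nabla H(q^0)=(2i,-i)/\sqrt2$, it follows that
$$\langle Aq^k,\nabla H(q^k)-\nabla H(q^{k-1})\rangle=r^{2k-2}D,\qquad D:=\frac{r(a\sin2\phi-2\sin\phi)}{\sqrt2}\sim3\sqrt2\,\phi.$$
Set $t:=\langle Aq^1,Aq^0\rangle/D$. The numerator tends to $17$, so $t>0$ and $t=O(1/\phi)$. For $k\ge2$, the contribution of $h_1$ to the numerator of $b_k$ is then $\langle g^k,g^{k-1}\rangle>0$. Hence $j=1$ attains the maximum, and $b_k=\|g^k\|^2/\|g^{k-1}\|^2=r^2$.

For $k=1$, the term $j=0$ in the numerator is $\|g^1\|^2\to17$. The term $j=1$ is
$$(1+t')\|g^1\|^2+t\langle g^1,\nabla H(q^1)-\nabla H(u^0)\rangle.$$
Choose $t'$ so that this equals $100r^2\|P^0\|\sim100\sqrt5/\phi$. Then $t'=O(1/\phi)$, the term $j=1$ is the larger one, and (4.12) holds.

The gradient of $tH-t'G$ is $(C_1/\phi)$-Lipschitz for an absolute constant $C_1$. With $K:=2C_1/\phi$, the function $h_1$ is convex and has a $K$-Lipschitz gradient. Choose $\phi$ so that $K+140=\kappa$. For $k\ge1$,
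$$\|g^k\|=\sqrt{1+a^2}\,r^k>4e^{-3\phi^2k},$$
while $\|g^0\|=100$ and $\phi=O(1/\kappa)$. Lemma 4.1 completes the proof. ∎

**Remark 4.7.** For exact steps, the third term of (2.4) vanishes. The proof of Lemma 4.1 also shows that $\beta_k>0$ and $\lambda(x^k,d^k)=\langle\nabla\Phi_0(x^k),d^k\rangle=-\|\vartheta^k\|^2$ on the iterations considered. So the Hestenes-Stiefel denominator $\lambda(x^k,d^{k-1})-\lambda(x^{k-1},d^{k-1})$ equals the denominator in (2.3). Example 4.2 and Theorem 4.6 therefore apply to the vector PRP and Hestenes-Stiefel methods of [10], with or without truncation.

It remains to show that the order in Theorem 3.2 cannot be improved.

**Theorem 4.8.** *Let $\sigma\in(0,1)$ and $\kappa\ge8$. There are two quadratic objectives on $\mathbf R^2$, with Hessian eigenvalues in $[1,\kappa]$, and a starting point from which every run satisfies*
$$\|\vartheta(x^k)\|\ge\tfrac78(1-4/\kappa)^k\|\vartheta(x^0)\|,\qquad k\ge0.$$

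*Proof.* Let $K:=\kappa-1$, $x^0:=(\frac1{2K},-\frac1K)$ and
$$\Phi_0(u,y):=\tfrac12(u^2+y^2),\qquad \Phi_1(u,y):=\Phi_0(u,y)+\tfrac K2u^2+y.$$
Let $\Omega$ be the set where $0<u\le\frac1{2K}$ and $-\frac1K\le y\le-\frac3{4K}-\frac u2$. It contains $x^0$. On $\Omega$, the point of least norm on the line through $\nabla\Phi_0$ and $\nabla\Phi_1$ gives $\nabla\Phi_1$ the weight $-(Ku^2+y)/(1+K^2u^2)\in(0,1)$. So both objectives have the same slope along
$$\vartheta(u,y)=\frac{u(1-Ky)}{1+K^2u^2}(-1,Ku).\tag{4.13}$$

Suppose $x^k=(u,y)\in\Omega$ and $d^k=\vartheta^k$. Then $x^{k+1}=x^k+t(-1,Ku)$ for some $t>0$. As $\Phi_1$ does not increase, $t\le2u(1-Ky)/\kappa\le4u/\kappa$. Since $Ku\le1/2$, it follows that $x^{k+1}\in\Omega$.

Both Hessians are diagonal and positive definite, and $x^{k+1}-x^k$ and $\vartheta^{k+1}$ lie in the same open quadrant. Hence (4.1) is negative at $k+1$, so $\beta_{k+1}=0$ and $d^{k+1}=\vartheta^{k+1}$. By induction, $u^k\ge(1-4/\kappa)^ku^0$. The result follows from (4.13), because $u^k\le u^0$ and $7/4\le1-Ky\le2$ on $\Omega$. ∎

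## 5 The threshold

Fix $\rho$, $\sigma$ and $\mu$, and consider multiobjective problems with $\xi=\mathbf 1$. For a problem and a noncritical starting point, take the least $k$ for which *some* run has $\|\vartheta(x^k)\|\le\epsilon\|\vartheta(x^0)\|$. Let $\mathcal N(\kappa,\epsilon)$ be the supremum of this number over all starting points and all problems satisfying (H) with $L/\ell\le\kappa$. This definition allows the line search to know the whole problem in advance.

**Theorem 5.1.** *For all sufficiently large $\kappa$ and $0<\epsilon\le1/\kappa$,*
$$\mathcal N(\kappa,\epsilon)=\begin{cases}\Theta\big(\kappa^2\log(1/\epsilon)\big),&\sigma<1/2,\\[1mm] \Theta\big(\kappa\log(1/\epsilon)\big),&\sigma>1/2.\end{cases}$$
*The constants depend only on $\rho$ and $\sigma$. The same estimates hold if the supremum is restricted to quadratic problems with $m\le4$ and $n\le5$.*

*Proof.* By Lemma 2.3, $\|\vartheta^k\|^2/\|\vartheta^0\|^2\le\kappa U_k/U_0$. Since $\kappa\le1/\epsilon$, it suffices to reach $U_k\le\epsilon^3U_0$. The upper bounds thus follow from Theorem 3.1 and from Theorem 3.2 with $\tau=\sigma$. The lower bounds follow from Theorem 4.4 with $N=\lfloor C^{-1}\kappa^2\log(1/(2\epsilon))\rfloor$ and from Theorem 4.8. ∎

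## 6 Final remarks and future directions

For $\sigma<1/2$, no implementation of the generalized Wolfe line search gives TT-PRP the guarantee (2.6) of steepest descent, even on quadratics. For $\sigma>1/2$, the additional test (3.1) restores that order and uses only quantities that the line search already computes. The value $1/2$ also appears in Al-Baali's analysis of the scalar Fletcher-Reeves method [1], where the favourable side is $\sigma<1/2$. Here the favourable side is the opposite one.

These are worst-case statements. In Theorem 4.4 the starting point depends on $N$, so we make no claim about the asymptotic rate of a single infinite run. The constants in that theorem are very large and have not been optimized, although Example 4.2 gives a moderate constant for exact steps.

Two questions remain open. At $\sigma=1/2$, our results place $\mathcal N(\kappa,\epsilon)$ between the two orders of Theorem 5.1 without determining it. We also do not know whether Theorem 4.4 holds with two or three quadratic objectives.
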